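# A Short Proof of the Splitting Theorems for Hybrid Knowledge Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid MKNF knowledge base joins an ontology with a ground nonmonotonic logic program. Slota, Leite and Swift (2011) showed that when a splitting sequence divides such a knowledge base into layers, its MKNF models are the intersections of models of the successively reduced layers. Their proof treats two layers first and then reaches sequences by two transfinite inductions.

We prove the same theorem, for splitting sequences of any ordinal length, from the definitions and one elementary lemma. A model is a product with one factor per layer, and a failure of maximality can always be exhibited by enlarging a single factor. The two-layer theorem is a special case. The same method gives a short proof that their update semantics does not depend on which update-enabling splitting sequence is used.

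**Keywords:** hybrid knowledge base, MKNF, splitting theorem, update

## 1 Introduction

Ontologies describe a domain in classical logic, whereas rules add defaults and exceptions. Hybrid MKNF Knowledge Bases (Motik and Rosati 2007) give the two a common semantics in the modal logic MKNF (Lifschitz 1991). A model in this semantics is a set of interpretations that satisfies a maximality condition. Since the condition refers to the whole knowledge base, it is not evident that models can be built part by part.

Splitting theorems say when they can. Lifschitz and Turner (1994) proved such theorems for logic programs, and Turner (1996) did so for default theories. Slota, Leite and Swift (2011), henceforth SLS, proved them for hybrid knowledge bases and based an update semantics on them.

The proof in SLS is long. It develops saturated and semi-saturated interpretations, introduces a generalised reduct, and settles the case of one splitting set. Following Turner, it then passes to sequences by two transfinite inductions, each with its own limit case. Eighteen intermediate results in their Appendices B and C lead up to the two theorems, on top of the general material in their Appendix A.

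The following example shows why less is needed.

**Example 1 (An Unfounded Suspicion).** Take the axiom $\mathsf{Held}\sqsubseteq\mathsf{Delayed}$ and the rules
$$\mathsf{Suspect}(s)\leftarrow\mathsf{Flagged}(s),\qquad \mathsf{Flagged}(s)\leftarrow\mathsf{Suspect}(s),\qquad \mathsf{Held}(s)\leftarrow\mathsf{Suspect}(s).$$
The first two rules form a lower layer. A candidate model that knows all three atoms should be refuted, because the suspicion supports only itself. To refute it, forget $\mathsf{Suspect}(s)$ and $\mathsf{Flagged}(s)$ but *keep* $\mathsf{Held}(s)$. The upper layer need not be recomputed, since forgetting cannot make a rule fire.

In this paper we turn this observation into a proof that handles all layers at once. Working in the setting of SLS, we obtain

- the splitting sequence theorem (their Theorem 10), for sequences of any ordinal length;
- the splitting set theorem (their Theorem 7), as the case of length two;
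- the independence of their update semantics from the update-enabling splitting sequence.

The statements are due to SLS. Our contribution is the proofs, which invoke no earlier splitting theorem and no lemma of SLS.

Sect. 2 fixes the semantics, Sect. 3 states the results, and Sect. 4 relates the argument to earlier work. Appendix A contains the entire proof of the splitting theorem. Appendix B deals with updates.

## 2 Preliminaries

We recall the notions used by SLS. Those concerning updates are needed only in Subsect. 3.2 and Appendix B.

**Interpretations.** Fix a function-free first-order signature with a nonempty set $\mathbf P$ of predicate symbols and infinitely many constants. An *interpretation* is any set of ground atoms, and quantifiers range over the constants. We write $\mathcal I$ for the set of all interpretations and $\mathrm{pr}(E)$ for the set of predicate symbols in an expression $E$.

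**Hybrid MKNF Knowledge Bases.** A *literal* is a ground atom $p$ or its default negation ${\sim}p$. A *program rule* $r$ has a literal $H(r)$ as head and a finite set $B(r)$ of literals as body. A *hybrid knowledge base* $\mathcal K=\langle\mathcal O,\mathcal P\rangle$ consists of a set $\mathcal O$ of ontology axioms, identified with their first-order translations, and a set $\mathcal P$ of program rules. Either set may be infinite. We regard an axiom $\phi$ as a rule with head $\phi$ and empty body, so that $\mathcal K$ is a set of *rules*.

For $N,M\subseteq\mathcal I$, a first-order sentence $\phi$ (possibly a ground atom) and a ground atom $p$, put
$$\begin{aligned}
\langle N,M\rangle\models\phi&\quad\text{iff}\quad I\models\phi\text{ for every }I\in N,\\
\langle N,M\rangle\models{\sim}p&\quad\text{iff}\quad p\notin I\text{ for some }I\in M.
\end{aligned}$$
These are the MKNF truth conditions for $\mathbf K\phi$ and $\mathbf{not}\,p$. A pair satisfies a rule if it satisfies the head whenever it satisfies all body literals. It satisfies a set if it satisfies each member. We abbreviate $\langle M,M\rangle\models E$ to $M\models E$.

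A nonempty $M\subseteq\mathcal I$ is an *MKNF model* of $\mathcal K$ if $M\models\mathcal K$ and there is no $N\supsetneq M$ with $\langle N,M\rangle\models\mathcal K$. This is the definition in SLS with their translation $\pi$ unfolded.

**Classical Updates.** Following Winslett (1990), let $I\oplus N$ consist of those $J\in N$ for which the symmetric difference $I\triangle J$ is minimal under inclusion, and let $M\oplus N=\bigcup_{I\in M}(I\oplus N)$. Write $\mathrm{mod}(\mathcal T_i)$ for the set of interpretations satisfying a first-order theory $\mathcal T_i$. For a sequence $\mathcal T=\langle\mathcal T_i\rangle_{i<n}$ put
$$\mathrm{mod}(\mathcal T)=\mathcal I\oplus\mathrm{mod}(\mathcal T_0)\oplus\dots\oplus\mathrm{mod}(\mathcal T_{n-1}),$$
associated to the left.

**Rule Updates.** Consider a sequence of programs $\langle\mathcal P_i\rangle_{i<n}$ and an interpretation $I$, and let $\mathrm{Lit}(I)=I\cup\{{\sim}p\mid p\notin I\}$. Call a rule *active* if its body is contained in $\mathrm{Lit}(I)$. An occurrence of a rule in $\mathcal P_i$ is *rejected* if some $\mathcal P_j$ with $j\ge i$ contains an active rule with the complementary head. The literal ${\sim}p$ is a *default* if no active rule in the sequence has head $p$.

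The interpretation $I$ is a *dynamic stable model* (Alferes et al. 2005) if $\mathrm{Lit}(I)$ is the least set of literals that contains the defaults and is closed under the unrejected occurrences.

## 3 Splitting and Updating by Layers

Subsect. 3.1 states the splitting theorems. Subsect. 3.2 states the result that makes the update semantics of SLS well defined.

### 3.1 Splitting Theorem

With axioms viewed as rules, the two conditions that SLS impose on a splitting set become one.

**Definition 2 (Splitting Set, Bottom and Reduct).** A set $U\subseteq\mathbf P$ is a *splitting set* for $\mathcal K$ if $\mathrm{pr}(r)\subseteq U$ for every $r\in\mathcal K$ such that $\mathrm{pr}(H(r))$ meets $U$. The *bottom* is $b_U(\mathcal K)=\{r\in\mathcal K\mid\mathrm{pr}(r)\subseteq U\}$.

To *evaluate* a body literal $L$ in $X\subseteq\mathcal I$ means to delete $L$ from the body if $X\models L$, and to discard the rule otherwise. The *reduct* $e_U(\mathcal K,X)$ arises from $\mathcal K\setminus b_U(\mathcal K)$ by evaluating in $X$ all body literals whose predicate symbol lies in $U$.

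**Definition 3 (Splitting Sequence and Solution).** A *splitting sequence* for $\mathcal K$ is a nondecreasing sequence $\langle U_\alpha\rangle_{\alpha<\mu}$ of splitting sets for $\mathcal K$ with union $\mathbf P$, such that $U_\alpha=\bigcup_{\eta<\alpha}U_\eta$ at every limit ordinal $\alpha<\mu$. A *solution* is a sequence $\langle X_\alpha\rangle_{\alpha<\mu}$ in which

1. $X_0$ is an MKNF model of $b_{U_0}(\mathcal K)$;
2. each $X_{\alpha+1}$ is an MKNF model of $e_{U_\alpha}\big(b_{U_{\alpha+1}}(\mathcal K),\bigcap_{\eta\le\alpha}X_\eta\big)$;
3. $X_\alpha=\mathcal I$ at limit ordinals $\alpha$.

The intersections in a solution turn out to be nonempty, whatever convention is used for evaluating literals in $\emptyset$.

**Theorem 4 (Splitting Sequence Theorem).** *Fix a hybrid knowledge base $\mathcal K$ and a splitting sequence $\langle U_\alpha\rangle_{\alpha<\mu}$ for it. The MKNF models of $\mathcal K$ are exactly the sets $\bigcap_{\alpha<\mu}X_\alpha$ with $\langle X_\alpha\rangle_{\alpha<\mu}$ a solution. Each model arises from just one solution.*

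*Proof.* See Appendix A. ∎

**Corollary 5 (Splitting Set Theorem).** *If $U$ is a splitting set for $\mathcal K$, the MKNF models of $\mathcal K$ are exactly the sets $X\cap Y$, where $X$ is an MKNF model of $b_U(\mathcal K)$ and $Y$ is an MKNF model of $e_U(\mathcal K,X)$.*

*Proof.* Apply Theorem 4 to the sequence $\langle U,\mathbf P\rangle$. ∎

### 3.2 Update Operator

A *dynamic* hybrid knowledge base is a finite sequence $\mathcal K=\langle\mathcal K_i\rangle_{i<n}$ of hybrid knowledge bases $\mathcal K_i=\langle\mathcal O_i,\mathcal P_i\rangle$. A splitting sequence for it must be one for every $\mathcal K_i$, and all operations on knowledge bases are applied termwise. Write ${\uparrow}I=\{J\in\mathcal I\mid I\subseteq J\}$.

**Definition 6 (Basic Dynamic Hybrid Knowledge Base).** We call $\mathcal K$ *basic* in each of the following cases.

- Every $\mathcal P_i$ consists of atoms, that is, of rules with an atom as head and empty body. Then $\mathcal K$ is *$\mathcal O$-based*, and its *dynamic MKNF model* is $\mathrm{mod}(\mathcal K)=\mathrm{mod}(\langle\mathcal O_i\cup\mathcal P_i\rangle_{i<n})$, provided this set is nonempty.
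- Every $\mathcal O_i$ is empty. Then $\mathcal K$ is *$\mathcal P$-based*, and its *dynamic MKNF models* are the sets ${\uparrow}I$ with $I$ a dynamic stable model of $\langle\mathcal P_i\rangle_{i<n}$.

If both cases apply, both give the single model ${\uparrow}\bigcup_i\mathcal P_i$.

**Definition 7 (Update-Enabling Splitting Sequence).** The *layers* of $\mathcal K$ under a splitting sequence $U$ are $b_{U_0}(\mathcal K)$ and the differences $b_{U_{\alpha+1}}(\mathcal K)\setminus b_{U_\alpha}(\mathcal K)$. The sequence is *update-enabling* if each layer satisfies one of two conditions:

- it contains no axiom;
- all its program rules have atoms as heads and body predicates in $U_\alpha$ (empty bodies, for the first layer).

In that case the knowledge bases in Definition 3 are basic, and *solutions* are defined as there, with dynamic MKNF models in place of MKNF models. A *dynamic MKNF model of $\mathcal K$ w.r.t. $U$* is a nonempty set that is the intersection of a solution.

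**Proposition 8 (Solution Independence).** *Any two update-enabling splitting sequences for a dynamic hybrid knowledge base yield the same dynamic MKNF models.*

*Proof.* See Appendix B. ∎

## 4 Discussion

The ingredients of the proof have precedents. Our projections are the saturations $\sigma$ of SLS, and the first assertion of Lemma 9 occurs in their Appendix A, where it serves the results on updates. Vennekens, Gilis and Denecker (2006) split operators on product lattices with a well-founded index set and apply this to autoepistemic logic. Their Proposition 3.7 rebuilds the higher layers recursively after a lower one changes. Changing one part while freezing the rest is familiar from symmetric splitting for stable models (Ferraris et al. 2009; Harrison and Lifschitz 2016), as is locating a failure of minimality in a lowest part.

The simplification comes from applying these last two ideas directly to the definition of an MKNF model, after first showing that every model is a product. No operator or generalised reduct is needed. No models of initial segments are constructed, so there is no limit stage to verify. The two transfinite inductions give way to one choice of a least ordinal. These comparisons refer to the extended version of SLS. The theory is developed further by Slota (2012) and by Slota, Leite and Swift (2015), whose proofs we have not been able to compare with ours.

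The observation in Example 1 is essential. If bodies could contain $\neg\mathbf Kp$, which forgetting can make true, the theorem would fail. The sentence $\neg\mathbf Kp\rightarrow\mathbf Kq$ has the MKNF model ${\uparrow}\{p\}$, whereas splitting at $\{p\}$ would produce only ${\uparrow}\{q\}$.

The same observation repairs one step in SLS. The third corollary of their Appendix B needs the extra hypothesis $M\subseteq M'$, as the rule $q\leftarrow p$ shows with $U=\{p\}$, $M=\mathcal I$ and $M'={\uparrow}\{p\}$. That hypothesis holds where they apply the corollary, and the argument in Step 4 below then justifies it.

In summary, splitting for hybrid knowledge bases rests on three facts: interpretations of disjoint vocabularies can be combined freely, forgetting cannot make a body true, and the layers are well-ordered.

## Appendix A Proof of the Splitting Sequence Theorem

### A.1 Levels and Projections

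The *level* of a predicate symbol, literal or axiom $E$ is the least $\alpha$ with $\mathrm{pr}(E)\subseteq U_\alpha$. As $\mathrm{pr}(E)$ is finite, the level exists and is not a limit ordinal. By Definition 2, all predicate symbols in an axiom of $\mathcal K$ have the same level, and no body literal has a higher level than its head.

Let $\mathcal L_\alpha$ be the set of rules of $\mathcal K$ whose head has level $\alpha$. Let $R_\alpha(\mathcal K,X)$ arise from $\mathcal L_\alpha$ by evaluating in $X$ the body literals of level below $\alpha$. Only axioms and literals of level $\alpha$ remain in it. The three clauses of Definition 3 now read
$$X_\alpha\text{ is an MKNF model of }R_\alpha\Big(\mathcal K,\bigcap_{\eta<\alpha}X_\eta\Big)\quad\text{for every }\alpha<\mu.\tag{1}$$
Here the empty intersection is $\mathcal I$. At a limit ordinal the knowledge base in (1) is empty, so its only MKNF model is $\mathcal I$.

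For nonempty $N\subseteq\mathcal I$, the *projection* $N^\alpha$ is the set of all interpretations that agree with some member of $N$ on the atoms of level $\alpha$. Thus $N\subseteq N^\alpha=(N^\alpha)^\alpha$. Call $X$ *$\alpha$-saturated* if it is nonempty and $X^\alpha=X$. The truth of a sentence depends only on the predicates occurring in it. Hence, if $E$ is a literal or an axiom of $\mathcal K$ and has level $\alpha$,
$$\langle N,M\rangle\models E\iff\langle N^\alpha,M^\alpha\rangle\models E.\tag{2}$$

**Lemma 9 (Products).** *Let $X_\alpha$ be $\alpha$-saturated for each $\alpha<\mu$, and let $M=\bigcap_\alpha X_\alpha$. Then $M\ne\emptyset$ and $M^\alpha=X_\alpha$ for all $\alpha$. Moreover, $R_\alpha(\mathcal K,\bigcap_{\eta<\alpha}X_\eta)=R_\alpha(\mathcal K,M)$.*

*Proof.* Choose any $J_\beta\in X_\beta$ for each $\beta$. The interpretation that agrees with $J_\beta$ at level $\beta$, for every $\beta$, lies in $M$ by saturation. So $M\neq\emptyset$ and, as $J_\alpha$ was arbitrary, $X_\alpha\subseteq M^\alpha$. Conversely, $M\subseteq X_\alpha$ gives $M^\alpha\subseteq X_\alpha$.

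Applying this with $\mathcal I$ in place of $X_\beta$ for $\beta\ge\alpha$ shows that $\bigcap_{\eta<\alpha}X_\eta$ and $M$ have the same projections below $\alpha$. The last assertion follows by (2). ∎

### A.2 Proof of Theorem 4

*Step 1: Reduction to products.* Suppose $M$ is an MKNF model of $\mathcal K$. The set $N=\bigcap_\alpha M^\alpha$ contains $M$ and, by Lemma 9, has the same projections. So $\langle N,M\rangle\models\mathcal K$ by (2), and maximality gives $M=\bigcap_\alpha M^\alpha$.

Likewise, if $X$ is an MKNF model of some $R_\alpha(\mathcal K,Z)$, then $\langle X^\alpha,X\rangle$ satisfies this knowledge base by (2), so $X=X^\alpha$. Hence the $\alpha$-th member of a solution is $\alpha$-saturated.

It therefore suffices to fix $\alpha$-saturated sets $X_\alpha$, put $M=\bigcap_\alpha X_\alpha$, and show that $M$ is an MKNF model of $\mathcal K$ exactly when $\langle X_\alpha\rangle_{\alpha<\mu}$ is a solution. Lemma 9 gives $M\neq\emptyset$ and $X_\alpha=M^\alpha$, which also settles uniqueness. Write $R_\alpha=R_\alpha(\mathcal K,M)$. By (1) and Lemma 9, the sequence is a solution exactly when each $X_\alpha$ is an MKNF model of $R_\alpha$.

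*Step 2: Satisfaction.* If $N\ne\emptyset$ and $N^\eta=X_\eta$ for all $\eta<\alpha$, then
$$\langle N,M\rangle\models\mathcal L_\alpha\iff\langle N^\alpha,X_\alpha\rangle\models R_\alpha.\tag{3}$$
Indeed, by (2), body literals of lower level have the same truth value in $\langle N,M\rangle$ as in $M$, where they were evaluated. The heads and the remaining body literals have the same truth value in $\langle N,M\rangle$ as in $\langle N^\alpha,X_\alpha\rangle$.

Taking $N=M$ shows that $M\models\mathcal K$ if and only if $X_\alpha\models R_\alpha$ for all $\alpha$. Assume from now on that both hold. It remains to show that maximality fails for $M$ if and only if it fails for some $X_\alpha$.

*Step 3: Take the first level that grows.* Suppose $N\supsetneq M$ and $\langle N,M\rangle\models\mathcal K$. Then $N^\alpha\supseteq X_\alpha$ for all $\alpha$. Some inclusion is strict, since otherwise $N\subseteq\bigcap_\alpha N^\alpha=M$. For the least such $\alpha$, (3) gives $\langle N^\alpha,X_\alpha\rangle\models R_\alpha$. So maximality fails for $X_\alpha$.

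*Step 4: Enlarge one level and freeze the others.* Suppose $Y\supsetneq X_\alpha$ and $\langle Y,X_\alpha\rangle\models R_\alpha$. By (2) we may replace $Y$ by $Y^\alpha$, so assume that $Y$ is $\alpha$-saturated. Put
$$N=Y\cap\bigcap_{\beta\ne\alpha}X_\beta.$$
By Lemma 9, $N^\alpha=Y$ and $N^\beta=M^\beta$ for $\beta\neq\alpha$. Hence $N\supsetneq M$, and $\langle N,M\rangle\models\mathcal L_\alpha$ by (3).

Now let $r\in\mathcal L_\beta$ with $\beta\ne\alpha$, and suppose its body holds in $\langle N,M\rangle$. Since $M\subseteq N$, the body holds in $M$. Since $M\models\mathcal K$, so does the head. Since $N^\beta=M^\beta$, the head holds in $\langle N,M\rangle$ by (2). Thus $\langle N,M\rangle\models\mathcal K$, and maximality fails for $M$. ∎

## Appendix B Proof of Solution Independence

We keep the notation of Appendix A and apply $R_\alpha$ termwise to dynamic knowledge bases. Deleting rules or body literals preserves splitting sequences. It also preserves being $\mathcal O$-based and being $\mathcal P$-based.

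### B.1 Basic Knowledge Bases

**Lemma 10 (Splitting a Basic Knowledge Base).** *Fix a splitting sequence for a basic dynamic hybrid knowledge base $\mathcal K$. A nonempty $M\subseteq\mathcal I$ is a dynamic MKNF model of $\mathcal K$ if and only if*
$$M=\bigcap_\alpha M^\alpha\quad\text{and each }M^\alpha\text{ is a dynamic MKNF model of }R_\alpha(\mathcal K,M).\tag{4}$$

*Proof.* For a set $Z$ of atoms or literals, let $Z_\alpha$ be its part of level $\alpha$.

*The $\mathcal O$-based case.* Identify $\mathcal I$ with $\prod_\alpha\mathcal I_\alpha$, where $\mathcal I_\alpha=\{I_\alpha\mid I\in\mathcal I\}$. Then $\mathrm{mod}(\mathcal O_i\cup\mathcal P_i)=\prod_\alpha A_{i,\alpha}$, where $A_{i,\alpha}$ consists of the members of $\mathcal I_\alpha$ satisfying the sentences of level $\alpha$ in $\mathcal K_i$.

Symmetric differences are compared coordinatewise. So a member of a product has minimal difference from $I$ exactly when it does so in each coordinate, and therefore
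$$\Big(\prod_\alpha A_\alpha\Big)\oplus\Big(\prod_\alpha B_\alpha\Big)=\prod_\alpha(A_\alpha\oplus B_\alpha)$$
for all $A_\alpha,B_\alpha\subseteq\mathcal I_\alpha$. Hence $\mathrm{mod}(\mathcal K)=\prod_\alpha C_\alpha$ with $C_\alpha=\mathcal I_\alpha\oplus A_{0,\alpha}\oplus\dots\oplus A_{n-1,\alpha}$. The same computation gives $\mathrm{mod}(R_\alpha(\mathcal K,M))=\{I\mid I_\alpha\in C_\alpha\}$. Both sides of the lemma thus say that $M=\prod_\alpha C_\alpha$.

*The $\mathcal P$-based case.* Sets of the form ${\uparrow}I$ are closed under intersection, so either side implies $M={\uparrow}I$ for some $I$. Then $M^\alpha={\uparrow}I_\alpha$ and $M=\bigcap_\alpha M^\alpha$, and the literals true in $M$ are those in $\Lambda=\mathrm{Lit}(I)$. We must show that $I$ is a dynamic stable model of $\mathcal K$ exactly when each $I_\alpha$ is one of $R_\alpha(\mathcal K,M)$.

Let $Q$ consist of the active unrejected rules of $\mathcal K$ together with the defaults, taken as rules with empty body. Inactive rules impose nothing on subsets of $\Lambda$, and a minimal closed set is the least one. So $I$ is a dynamic stable model exactly when $\Lambda$ is a minimal $Q$-closed set.

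Form $Q_\alpha$ from the rules of $Q$ with head of level $\alpha$ by deleting their body literals of lower level. The rules of $R_\alpha(\mathcal K,M)$ active for $I_\alpha$ are precisely the shortened rules of $\mathcal K$ that are active for $I$ and have a head of level $\alpha$. They keep their heads and their positions $i$, so rejection and defaults at level $\alpha$ are unchanged. At the other levels $R_\alpha(\mathcal K,M)$ has no rules and every ${\sim}p$ is a default, in agreement with $I_\alpha$. So $I_\alpha$ is a dynamic stable model of $R_\alpha(\mathcal K,M)$ exactly when $\Lambda_\alpha$ is a minimal $Q_\alpha$-closed set.

We finish as in Steps 2–4. The set $\Lambda$ is $Q$-closed if and only if it contains all heads of $Q$, that is, if and only if each $\Lambda_\alpha$ is $Q_\alpha$-closed. Assume this holds. If $Z\subsetneq\Lambda$ is $Q$-closed, then $Z_\alpha$ is $Q_\alpha$-closed for the least $\alpha$ with $Z_\alpha\subsetneq\Lambda_\alpha$. If $Y\subsetneq\Lambda_\alpha$ is $Q_\alpha$-closed, then $(\Lambda\setminus\Lambda_\alpha)\cup Y$ is a $Q$-closed proper subset of $\Lambda$. ∎

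### B.2 Proof of Proposition 8

Let $U$ be update-enabling for $\mathcal K$. Apply Lemma 10 to a basic knowledge base $R_\alpha(\mathcal K,Z)$. Its reducts at levels other than $\alpha$ are empty and have only the model $\mathcal I$, so its dynamic MKNF models are $\alpha$-saturated. By Lemma 9 and the dynamic form of (1), a nonempty $M$ is therefore a dynamic MKNF model of $\mathcal K$ w.r.t. $U$ exactly when (4) holds.

Let $V$ be a second update-enabling sequence. From here on, $\alpha$ refers to levels under $U$ and $\beta$ to levels under $V$. Let $M^{\alpha\beta}$ consist of the interpretations that agree with some member of $M$ on the atoms whose pair of levels is $(\alpha,\beta)$. Form $R_{\alpha\beta}$ from the rules of $\mathcal K$ whose head has this pair of levels, by evaluating in $M$ all body literals with a different pair. Then
$$(M^\alpha)^\beta=M^{\alpha\beta},\qquad R_\beta\big(R_\alpha(\mathcal K,M),M^\alpha\big)=R_{\alpha\beta}.$$
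The first identity holds because $M^\alpha$ leaves all atoms outside level $\alpha$ unconstrained. The second holds because literals of level $\alpha$ have the same truth value in $M^\alpha$ as in $M$.

Apply Lemma 10, with the sequence $V$, to each basic knowledge base $R_\alpha(\mathcal K,M)$. Condition (4) becomes the conjunction of

1. $M=\bigcap_\alpha M^\alpha$, and $M^\alpha=\bigcap_\beta M^{\alpha\beta}$ for every $\alpha$;
2. every $M^{\alpha\beta}$ is a dynamic MKNF model of $R_{\alpha\beta}$.

The first item implies $M=\bigcap_{\alpha,\beta}M^{\alpha\beta}$. It also follows from this equation, by Lemma 9 applied to the $\alpha$-saturated sets $\bigcap_\beta M^{\alpha\beta}$. The equation and the second item are both symmetric in $U$ and $V$, so the two sequences yield the same models. ∎
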